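# Lower Bounds for Max Set Splitting and Max NAE SAT with Sets of Mixed Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a fraction $r_k$ of the weight of a Max Set Splitting instance lies on sets of size $k$, and let $T=1+\sum_k r_k(k-1)(k-4)2^{-k}$. We show that the algorithm of Zhang, Ye and Han [19] gains $\Omega(\delta^2)$ over the random partition when the optimum is at least $T+\delta$. Under the Unique Games Conjecture, the threshold $T$ cannot be lowered if there are no sets of size 2, or if sizes 2 and 3 carry at least half of the weight. Under the same conjecture and a further explicit condition on the $r_k$, we find the best possible gain up to $O(\delta^3)$.

Unconditionally, we show that the relaxation of [19], strengthened by all inequalities of the cut polytope, has integrality ratio between 0.7906 and 0.7913. Without sets of size 2 this ratio is exactly $(2+\sqrt2)/4$. All of these results also hold for Max NAE SAT.

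**Key words.** Max Set Splitting, Max NAE SAT, hardness of approximation, integrality ratio, semidefinite programming relaxation.

## 1 Introduction

An instance of *Max Set Splitting* consists of subsets $S_1,\dots,S_n$ of a finite ground set, each with at least two elements, and nonnegative weights $w_1,\dots,w_n$ of sum 1. The value of a partition of the ground set into two parts is the weight of the sets that meet both parts, and $w^*$ denotes the largest value. In *Max NAE SAT*, each $S_j$ consists of literals on distinct variables, and it counts when these literals are not all equal.

When all sets have the same size $k$, it is known whether the uniformly random partition can be beaten. For $k\ge4$, Håstad [11] proved that it cannot unless P = NP. For $k=2$, which is Max Cut, it can [8]. More precisely, if $w^*\ge\frac12+\delta$, the algorithm of Charikar and Wirth [5] gains $\Omega(\delta/\log(1/\delta))$ over it. Khot and O'Donnell [14] showed that this order is optimal under the Unique Games Conjecture (UGC) [13]. The case $k=3$ reduces to Max Cut.

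For mixed sizes, Andersson and Engebretsen [1] obtained the ratio 0.7240 from a semidefinite programming (SDP) relaxation. Zhang, Ye and Han [19] added valid inequalities and refined the rounding. They reached 0.7499 in general and 0.8097 on satisfiable instances. Zwick [20] conjectured the ratios 0.7977 and 0.8638 for these two cases, and Avidor, Berkovitch and Zwick [3] conjectured 0.8279 for the first. Brakensiek, Huang, Potechin and Zwick [4] showed that mixing sizes makes the problem harder: under the UGC, Max NAE SAT with sizes 3 and 5 has no 0.8739-approximation.

In this paper we prove two limits on improving [19]. The first applies to all polynomial-time algorithms. As in the analysis of [1, 19], we group the sets by size. Let $r_k$ be the total weight of the sets of size $k$, and call $r=(r_2,\dots,r_K)$ the *profile*. Put

$$R=\sum_k r_k(1-2^{1-k}),\qquad T=1+\sum_k r_k\frac{(k-1)(k-4)}{2^k}.$$

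Here $R$ is the expected value of the random partition. For every profile, the algorithm of [19] attains $R+\delta^2/16$ when $w^*\ge T+\delta$. Conversely, assume the UGC, and suppose that $r_2=0$ or $r_2+r_3\ge\frac12$. Then no constant gain over $R$ can be guaranteed when the promised optimum is any constant below $\min\{1,T\}$ (Theorem 2). Some restriction on the profile is necessary (Proposition 1).

Under a further explicit condition on the profile, which requires some sets of size at least 5, the best gain is $\delta^2/(4D)+O(\delta^3)$ for an explicit constant $D$ (Theorem 3). It is thus much smaller than for Max Cut. For example, let half of the weight be on pairs and half on sets of size 6. The random partition has value $47/64$. Under the UGC, the threshold for beating it is $53/64$, and the best guarantee at optimum $53/64+\delta$ is $47/64+\frac{16}{5}\delta^2+O(\delta^3)$. A proof of the UGC has been announced [17], but we keep it as a hypothesis.

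The second limit is unconditional and concerns the relaxation. The inequalities added in [19] are valid for the cut polytope. We show that adding *all* such inequalities gives an integrality ratio between 0.7906 and 0.7913, and exactly $(2+\sqrt2)/4=0.8535\ldots$ when there are no sets of size 2 (Theorem 4). These numbers bound the improvements of 0.7499 and 0.8097 that this method can give, and both are below Zwick's conjectured ratios. The best earlier upper bound that we know for the Max NAE SAT relaxation of [19] is the 0.8739 implied by [4].

The closest earlier work is [4]. From it we take the correlation matrix for sets of size 5 in Lemma 4, and the idea of bounding a fourth moment by the square of a second moment. For almost satisfiable Max NAE SAT with sizes 3 and 5, the hardness in Theorem 2 follows from the bound in [4]. Gaussian gap instances go back to [7, 14], and the use of coordinate cuts of the cube to [12]. Rounding with small biases, so that the quadratic terms dominate, was used by Hast [10] and, for symmetric predicates, by Guruswami and Lee [9]. General criteria for approximation resistance appear in [2, 15], but they do not give a formula for the threshold.

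Section 2 recalls the relaxations, and Section 3 analyzes the rounding near the threshold. The matching hardness results are in Section 4. Section 5 determines the effect of valid inequalities, and Section 6 gives consequences for satisfiable and almost satisfiable instances.

## 2 Semidefinite programming relaxations

Each relaxation below maximizes $\sum_jw_jz_j$ over matrices $X\succeq0$ with unit diagonal and numbers $0\le z_j\le1$. Write $X_S$ for the principal submatrix indexed by $S$, and let $\lambda(Y)=\sum_{i<l}Y_{il}$. The relaxation of [1] imposes, for every $j$,

$$\sum_{i,l\in S_j,\ i<l}\frac{1-X_{il}}2\ \ge\ (|S_j|-1)\,z_j. \tag{1}$$

We consider three strengthenings.

* **(MSS-SDP)**, from [19], adds $\lambda(X_{S_j})\ge-\lfloor|S_j|/2\rfloor$.
* **(CUT)** requires (1) and that $X$ be a convex combination of matrices $xx^{\mathsf T}$ with $x_i\in\{-1,1\}$. Its value is $w^{CUT}$. Adding to (MSS-SDP) any constraints on $X$ that hold on this polytope leaves a value of at least $w^{CUT}$.
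* **(B-SDP)**, the basic relaxation, requires for every $j$ a distribution on $\{-1,1\}^{S_j}$ with second moment matrix $X_{S_j}$, under which the nonconstant patterns have probability $z_j$. This implies (1). The relaxation has polynomial size when $K$ is fixed.

As usual, we ignore the arbitrarily small error in solving an SDP.

By *$\theta$-rounding* of $X$ we mean taking the signs of a normal vector with mean 0 and covariance $\theta X+(1-\theta)I$. Algorithm MSS of [19] applies $\theta$-rounding to an optimal solution of (MSS-SDP), and then flips each sign independently with probability $p$.

For Max NAE SAT, $X_{S_j}$ and (1) refer to the literals of $S_j$, so the row and column of a negated variable change sign. With this convention our positive results apply to both problems with the same proofs. Our lower bounds use no negations, so they also apply to both.

For $k\ge4$ let $\rho_k=1-4/k$, and for $k\ge5$ let

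$$B_k=r_k2^{1-k}\binom k2\rho_k=r_k\frac{(k-1)(k-4)}{2^k},\qquad D_k=3r_k2^{1-k}\binom k4\rho_k^2 .$$

We put

$$A=\frac{r_2}2+\frac{3r_3}4,\qquad B=\sum_{k\ge5}B_k,\qquad D=\sum_{k\ge5}D_k,$$

so that $T=1-r_2/2-r_3/4+B\ge\frac12$.

Finally, $k$ independent signs with means $y_1,\dots,y_k$ are all equal with probability

$$\prod_i\frac{1+y_i}2+\prod_i\frac{1-y_i}2=2^{1-k}\sum_{|I|\text{ even}}\ \prod_{i\in I}y_i. \tag{2}$$

## 3 Analysis of rounding

Define $Q(X)=\sum_jw_j2^{1-|S_j|}\lambda(X_{S_j})$. For a set of size $k$, inequality (1) is equivalent to

$$\lambda(X_{S_j})\le\frac{(k-1)(k-4)}2+2(k-1)(1-z_j).$$

Since $(k-1)2^{2-k}\le1$, it implies

$$2^{1-k}\lambda(X_{S_j})\le\frac{(k-1)(k-4)}{2^k}+1-z_j. \tag{3}$$

Summing with weights $w_j$ gives

$$Q(X)\le T-\sum_jw_jz_j. \tag{4}$$

**Lemma 1** *Let $X\succeq0$ have unit diagonal, and let $Q(X)\le-\delta$ with $0<\delta\le\frac12$. Then $\theta$-rounding with $\theta=\delta/5$ has expected value at least $R+\delta^2/16$.*

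**Proof.** Write the normal vector as $\sqrt\theta\,g+\sqrt{1-\theta}\,\xi$, with $g\sim N(0,X)$ and $\xi\sim N(0,I)$ independent. Given $g$, the signs are independent with means $y_i=2\Phi(\beta g_i)-1$, where $\beta=\sqrt{\theta/(1-\theta)}$ and $\Phi$ is the standard normal distribution function. We take expectations in (2).

By [8], $\mathrm E[y_iy_l]=\frac2\pi\arcsin(\theta X_{il})\le\frac2\pi(\theta X_{il}+\theta^3)$ for $i\ne l$. Also $|y_i|\le\min\{1,\sqrt{2/\pi}\,\beta|g_i|\}$. By Hölder's inequality, each product with $|I|\ge4$ therefore has expectation at most $12\beta^4/\pi^2$.

There are fewer than $2^{k-1}$ such products, and $2^{1-k}\binom k2\le\frac34$. As $\theta\le0.1$, the expected value is at least

$$R+\frac2\pi\theta\delta-\frac3{2\pi}\theta^3-\frac{12\theta^2}{\pi^2(1-\theta)^2}\ \ge\ R+\frac2\pi\theta\delta-1.55\,\theta^2\ \ge\ R+\frac{\delta^2}{16}.\qquad\blacksquare$$

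To obtain the best constant, we also keep the terms with $|I|=4$. Let $H(Y)$ be the sum of $Y_{il}Y_{i'l'}$ over the $3\binom k4$ choices of two disjoint pairs $\{i,l\},\{i',l'\}$. Call a pattern in $\{-1,1\}^k$ a *singleton* if one coordinate differs from all the others.

**Lemma 2** *Let $k\ge4$ and $0\le t\le1/(6\binom k4)$. Suppose a distribution on $\{-1,1\}^k$ has second moment matrix $Y$ and is nonconstant with probability $z$. Then*

$$2^{1-k}\big(\lambda(Y)+tH(Y)\big)\le\frac{(k-1)(k-4)}{2^k}+1-z+3t\,2^{1-k}\binom k4\rho_k^2 .$$

**Proof.** Let $\eta$ be the probability that the pattern is not a singleton. A constant pattern separates no pair, a singleton separates $k-1$ pairs, and every other pattern separates at least $2(k-2)\ge k$ pairs. Hence

$$\lambda(Y)\le\frac{(k-1)(k-4)}2+2k(1-z)-2\eta. \tag{5}$$

Replace every pattern that is not a singleton by a fixed singleton, and let $Y'$ be the new moment matrix. Its entries differ from those of $Y$ by at most $2\eta$, so $H(Y)\le H(Y')+12\binom k4\eta$.

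Let $p_i$ be the probability that coordinate $i$ is the exceptional one in the new distribution, and put $e_i=2p_i-2/k$. Then $\sum_ie_i=0$, and for $i\ne l$,

$$Y'_{il}=1-2p_i-2p_l=\rho_k-e_i-e_l .$$

The average of $e_ie_{i'}$ over $i\ne i'$ is $-\sum_ie_i^2/(k(k-1))$. Therefore

$$H(Y')=3\binom k4\Big(\rho_k^2-\frac{4\sum_ie_i^2}{k(k-1)}\Big)\le3\binom k4\rho_k^2 .$$

The lemma now follows from (5), because $12\binom k4t\le2$ and $k2^{2-k}\le1$. ∎

**Corollary 1** *Fix a profile with $B>0$, and let $\delta>0$ be small enough. If $w^*\ge T+\delta$, then $\theta$-rounding of (B-SDP) with $\theta=\pi\delta/(4D)$ has expected value at least $R+\delta^2/(4D)-O(\delta^3)$. The implied constant depends only on the profile.*

**Proof.** Let $t=2\theta/\pi=\delta/(2D)$. In the proof of Lemma 1 we have $|y_i-\sqrt{2/\pi}\,\beta g_i|\le\beta^3|g_i|^3$ and $2\beta^2/\pi=t+O(t^2)$. We also have

$$\mathrm E[g_1g_2g_3g_4]=X_{12}X_{34}+X_{13}X_{24}+X_{14}X_{23}.$$

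So, by (2), a set $S$ of size $k\le K$ remains unsplit with probability

$$2^{1-k}\big(1+t\lambda(X_S)+t^2H(X_S)\big)+O(t^3).$$

Apply (3) if $k\le3$, where $H=0$, and Lemma 2 if $k\ge4$. Summing over the sets shows that the expected value is at least $R+\delta t-Dt^2-O(t^3)$. ∎

## 4 Hardness at the threshold

In hardness statements the profile is fixed and rational. We call it *$(c,s)$-hard* if, for every $\epsilon>0$ with $s+\epsilon<c-\epsilon$, it is NP-hard to distinguish $w^*\ge c-\epsilon$ from $w^*\le s+\epsilon$ among Max Set Splitting instances with exactly this profile.

We need the following case of a theorem of Raghavendra. For $P:\{-1,1\}^L\to[0,1]$, a *$P$-instance* is a weighted average of constraints, each of which applies $P$ to a tuple of distinct variables, without negations. (In the reduction of [18], constraints with a repeated variable have arbitrarily small weight and can be deleted.)

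**Theorem 1** [18] *Suppose a finite $P$-instance has optimum at most $s$. Suppose also that there are a unit vector for each variable and a distribution on $\{-1,1\}^L$ for each constraint such that:*

* *each distribution has mean zero, and its second moments are the inner products of the corresponding vectors;*
* *the weighted average of the expected payoffs is at least $c$.*

*Then, under the UGC, for every $\epsilon>0$ with $s+\epsilon<c-\epsilon$, it is NP-hard to distinguish $P$-instances of optimum at least $c-\epsilon$ from those of optimum at most $s+\epsilon$.*

For each $k$, let $\pi_k$ be a distribution on $\{-1,1\}^k$ that is invariant under a global change of sign. Let $\Sigma_k$ be its second moment matrix. Draw $g_1,\dots,g_k\in\mathbb R^d$ so that their $d$ coordinate tuples are independent samples of $N(0,\Sigma_k)$. For measurable $f:\mathbb R^d\to[-1,1]$, let $M_k(f)$ be the expectation of (2) with $y_i=f(g_i)$. Define the gain of $f$ by

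$$G(f)=\sum_kr_k\big(2^{1-k}-M_k(f)\big).$$

**Lemma 3** *Let $c=\sum_kr_k\Pr_{\pi_k}[\text{nonconstant}]$. If $G(f)\le\gamma$ for all $d$ and $f$, then the profile is $(c,R+\gamma)$-hard under the UGC.*

**Proof.** Divide $L=2+3+\dots+K$ positions into blocks of sizes $2,\dots,K$. Let $P$ pay $r_k$ for each $k$ whose block is nonconstant. Every $P$-instance is a Max Set Splitting instance of profile $r$, so it suffices to construct an instance for Theorem 1.

Let $\pi$ be the product of the $\pi_k$. Its moment matrix $\Sigma$ is block diagonal with blocks $\Sigma_k$. Fix $\eta>0$. Partition the unit sphere of $\mathbb R^d$ into finitely many measurable cells, and give each cell one representative point and $N$ variables.

To sample a constraint, draw $g_1,\dots,g_L\in\mathbb R^d$ with independent coordinate tuples from $N(0,\Sigma)$, and draw distinct uniform indices $n_1,\dots,n_L\le N$. Position $i$ receives variable $n_i$ of the cell containing $g_i/\|g_i\|$. Keep the constraint only if the Gram matrix of its representatives is entrywise within $\eta/L^2$ of $\Sigma$. If $d$ is large and the cells are small, this has probability at least $1-\eta$ by the law of large numbers. The weights are the conditional probabilities.

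To a variable with representative $v$ assign the vector $\sqrt{1-\eta}\,v+\sqrt\eta\,v'$, where $v'$ is a unit vector in a new orthogonal direction of its own. The Gram matrix of a constraint is then $(1-\eta)\Sigma+\eta I+\Gamma$, where $\Gamma_{ii}=0$ and $|\Gamma_{il}|\le\eta/L^2$. The formula

$$\mu(a)=(1-\eta)\pi(a)+2^{-L}\Big(\eta+\sum_{i<l}\Gamma_{il}a_ia_l\Big)$$

defines a distribution with mean zero and these second moments. Its second summand is nonnegative, so its expected payoff is at least $(1-\eta)c$.

Given an assignment, let $f(g)$ be its average over the variables of the cell containing $g/\|g\|$. If the indices were independent and no constraint were discarded, the value of the assignment would be $R+G(f)$. Its actual value is thus at most $R+\gamma+\eta+L^2/N$. Now take $\eta$ small and $N$ large. ∎

We recall some standard facts [16]. Let $W_j$ be the squared norm of the degree $j$ part of the Hermite expansion of $f$. For $\rho$-correlated standard normal vectors $g,g'$,

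$$\Lambda_\rho(f):=\mathrm E[f(g)f(g')]=\sum_{j\ge0}\rho^jW_j. \tag{6}$$

The odd part $(f(g)-f(-g))/2$ consists of the terms of odd degree. For $\rho\ge0$, let $f_\rho(g)=\mathrm E_\xi f(\sqrt\rho\,g+\sqrt{1-\rho}\,\xi)$, with $\xi$ standard normal. This operation multiplies the degree $j$ part by $\rho^{j/2}$.

Jointly normal vectors $g_i$ that are pairwise $\rho$-correlated can be written as $\sqrt\rho\,g+\sqrt{1-\rho}\,\xi_i$ with independent $\xi_i$. Consequently,

$$\mathrm E\prod_{i\in I}f(g_i)=\mathrm E f_\rho^{|I|}. \tag{7}$$

We now choose the distributions. Let $0\le\rho\le\frac13$.

* For $k=2,3$, all correlations under $\pi_k$ equal $-\rho$. This is achieved by mixing the uniform distribution with the uniform distribution on nonconstant patterns. The pattern is then nonconstant with probability $(1+\rho)/2$ for $k=2$, and $3(1+\rho)/4$ for $k=3$.
* For $k\ge4$, $\pi_k$ is uniform on singletons. All its correlations equal $\rho_k$.

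The number $c$ in Lemma 3 is then

$$c=T+A\rho-B. \tag{8}$$

By (2), sizes 2 and 3 together contribute $-A\Lambda_{-\rho}(f)$ to $G(f)$. For $k\ge4$, every term of (2) has nonnegative expectation by (7). In particular, size 4 contributes at most zero. For $k\ge5$, put $h_k=f_{\rho_k}/\sqrt{\rho_k}$. Keeping the terms with $|I|\le4$ gives

$$r_k\big(M_k(f)-2^{1-k}\big)\ge B_k\,\mathrm Eh_k^2+\frac{D_k}3\,\mathrm Eh_k^4,\qquad\text{where }\ \mathrm Eh_k^2=\sum_j\rho_k^{j-1}W_j. \tag{9}$$

**Lemma 4** *Let $0\le\rho\le\frac13$. There is a replacement for $\pi_5$, supported on singletons, such that every $f$ satisfies*

$$G(f)\le(A\rho-B)t-\frac B{18}t^2,\qquad\text{where }\ t=\sum_{j\text{ odd}}3^{1-j}W_j .$$

**Proof.** By (6), $-A\Lambda_{-\rho}(f)\le A\rho t$. It remains to prove, for every $k\ge5$, that

$$r_k\big(M_k(f)-2^{1-k}\big)\ge B_k(t+t^2/18). \tag{10}$$

For $k\ge6$ we have $\rho_k\ge\frac13$ and $\binom k4\ge\binom k2$. Hence $\mathrm Eh_k^2\ge t$, $\mathrm Eh_k^4\ge t^2$ and $D_k\ge B_k$, and (9) gives (10).

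For $k=5$ we use the distribution of [4]. The exceptional coordinate is each of the first four with probability $\frac16$, and the fifth with probability $\frac13$. The first four coordinates then have correlations $\frac13$, and the fifth is uncorrelated with them. With $h=f_{1/3}$ and $m=\mathrm Ef$, formulas (2) and (7) give

$$16M_5(f)=1+6\mathrm Eh^2+\mathrm Eh^4+4m^2+4m\,\mathrm Eh^3 .$$

Since negations are not available, we cannot assume that $f$ is odd. Write $h=o+e$ with $o$ odd and $e$ even, so that $|o|,|e|\le1$ and $\mathrm Ee=m$. Then

$$16M_5(f)=1+6\mathrm Eo^2+\mathrm Eo^4+\Big[6\mathrm Ee^2+4m^2+6\mathrm E\big(o^2(e^2+2me)\big)+\mathrm Ee^4+4m\,\mathrm Ee^3\Big].$$

Pointwise, $o^2(e^2+2me)\ge-m^2$ and $me^3\ge-e^2$. The bracket is therefore at least $2\mathrm Ee^2-2m^2\ge0$. Since $\mathrm Eo^2=t/3$, we obtain $16M_5(f)\ge1+2t+t^2/9$. As $B_5=r_5/8$, this gives (10). ∎

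**Theorem 2** *The following statements hold.*

*(i) For every profile and every $\delta>0$, if $w^*\ge T+\delta$, then Algorithm MSS with $\theta=\delta/5$ and $p=0$ has expected value at least $R+\delta^2/16$.*

*(ii) Assume the UGC. If $r_2=0$ or $B\le A/3$, then the profile is $(\min\{1,T\},R)$-hard. The condition $B\le A/3$ holds whenever $r_2+r_3\ge\frac12$.*

*(iii) Assume the UGC. If $B>0$ and $0<\delta\le A/3-B$, then the profile is $\big(T+\delta,\ R+\frac{9\delta^2}{2B}\big)$-hard.*

**Proof.** In (i) we have $\delta\le1-T\le\frac12$, so (4) and Lemma 1 apply.

For the other parts we combine Lemmas 3 and 4. Replacing $\pi_5$ does not affect (8). If $B\le A/3$, choose $\rho$ with $A\rho=B$. Then $c=T$ and $G\le0$. If $r_2=0$ and $B>A/3$, choose $\rho=\frac13$. Then $c=1$ and $G\le0$. The last claim of (ii) follows from $B_k\le\frac5{32}r_k$ and $A/3\ge\frac16(r_2+r_3)$.

For (iii), choose $\rho=(B+\delta)/A$. Then $c=T+\delta$ and $G\le\delta t-Bt^2/18\le9\delta^2/(2B)$. ∎

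When $\rho$ is strictly below every $\rho_k$ in use for $k\ge5$, the nonlinear part of $f$ is strictly penalized. This lets us match the constant of Corollary 1.

**Theorem 3** *Let $\rho_*=\frac15$ if $r_5>0$, and $\rho_*=\frac13$ otherwise. Suppose $0<B<\rho_*A$. Then there are $C,\delta_0>0$, depending only on the profile, such that the following hold for $0<\delta\le\delta_0$.*

*(i) If $w^*\ge T+\delta$, a polynomial-time algorithm attains expected value at least $R+\frac{\delta^2}{4D}-C\delta^3$.*

*(ii) Under the UGC, the profile is $\big(T+\delta,\ R+\frac{\delta^2}{4D}+C\delta^3\big)$-hard.*

**Proof.** Part (i) is Corollary 1. For (ii), take $\rho=(B+\delta)/A$, and take $\pi_k$ uniform on singletons for all $k\ge4$, including $k=5$. Since $B/A<\rho_*$, there is a $\kappa>0$ such that, for all small $\delta$,

$$\rho\le\rho_*\qquad\text{and}\qquad(B+\delta)\rho^2\le(1-\kappa)B\rho_*^2 .$$

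Sums over $k$ below run over those $k\ge5$ with $r_k>0$, all of which have $\rho_k\ge\rho_*$. For $j\ge3$ we get

$$A\rho^j=(B+\delta)\rho^{j-1}\le(1-\kappa)\sum_kB_k\rho_k^{j-1}.$$

Let $\ell$ be the degree one part of $f$. It is a centered normal variable of variance $t:=W_1$. Write $h_k=\ell+e_k$ and put

$$\nu_k^2=\mathrm Ee_k^2=\sum_{j\ne1}\rho_k^{j-1}W_j,\qquad\nu_k\ge0.$$

Then $\mathrm Eh_k^2=t+\nu_k^2$, and

$$-A\Lambda_{-\rho}(f)\le(B+\delta)t+(1-\kappa)\sum_kB_k\nu_k^2 .$$

Together with (9), this gives

$$G(f)\le\delta t-\sum_k\Big(\kappa B_k\nu_k^2+\frac{D_k}3\,\mathrm Eh_k^4\Big). \tag{11}$$

Since $\mathrm Eh_k^4\ge t^2$, we have $G(f)\le0$ unless $t\le3\delta/D$. Assume the latter. By convexity, $h_k^4\ge\ell^4+4\ell^3e_k$. Since $\mathrm E\ell^4=3t^2$ and $\mathrm E\ell^6=15t^3$, the Cauchy–Schwarz inequality yields

$$\mathrm Eh_k^4\ge3t^2-16t^{3/2}\nu_k .$$

Substitute this into (11) and maximize over each $\nu_k$. We obtain

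$$G(f)\le\delta t-Dt^2+O(t^3)\le\frac{\delta^2}{4D}+O(\delta^3),$$

uniformly in $d$ and $f$. Lemma 3 and (8) complete the proof. ∎

## 5 Adding valid inequalities

We turn to the integrality ratio $\inf w^*/w^{CUT}$. This section uses no complexity assumption.

Let $q_k=(k-1)/\lfloor k^2/4\rfloor$. Suppose a random partition splits a set of size $k$ as evenly as possible with probability $q_k$, and leaves it unsplit otherwise. Then (1) already permits $z_j=1$. This is the source of the gap. For $0\le\sigma\le1$, define

$$\omega_0=2^{1-k}\sum_j\binom k{2j}\sigma^j,\qquad\omega_1=2^{1-k}(1-\sigma)^{\lfloor k/2\rfloor},\qquad\phi_k(\sigma)=(1-q_k)\omega_0+q_k\omega_1 .$$

In particular,

$$\phi_2=\frac{1-\sigma}2,\qquad\phi_3=\frac{1-\sigma}4,\qquad\phi_4=\frac{1+\sigma^2}8,\qquad\phi_5=\frac{3+6\sigma+7\sigma^2}{48},$$

$$\phi_6=\frac{9+45\sigma+75\sigma^2-\sigma^3}{288},\qquad\phi_7=\frac{1+9\sigma+19\sigma^2+3\sigma^3}{64}.$$

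We first round (CUT) by the perturbation step of [1]. A related quadratic estimate for perturbation is used for Max SAT in [6].

**Lemma 5** *For $0<\sigma<1$, every instance satisfies $w^*\ge\big(1-\max_k\phi_k(\sigma)\big)w^{CUT}$, where $k$ ranges over the sizes that occur.*

**Proof.** Let $(X,z)$ be optimal for (CUT). Sample a sign vector $x$ with $\mathrm E[xx^{\mathsf T}]=X$, and flip each sign independently with probability $p=(1-\sqrt\sigma)/2$.

Suppose $x$ divides a set $S_j$ of size $k$ into parts of sizes $a$ and $k-a$, and let $u=a(k-a)$. The set ends up unsplit with probability

$$p^a(1-p)^{k-a}+p^{k-a}(1-p)^a=2\big(p(1-p)\big)^{k/2}\cosh\Big(\tfrac12\sqrt{k^2-4u}\,\ln\tfrac{1-p}p\Big).$$

The right side is a power series in $k^2-4u$ with nonnegative coefficients. It is therefore convex and decreasing in $u$ on $[0,\lfloor k^2/4\rfloor]$, and its values at the endpoints are $\omega_0$ and $\omega_1$. By (1), $\mathrm Eu\ge(k-1)z_j$. Bounding the function by its chord, we see that the set is split with probability at least

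$$1-\omega_0+(\omega_0-\omega_1)q_kz_j\ \ge\ \big(1-\phi_k(\sigma)\big)z_j.\qquad\blacksquare$$

For the examples, we draw $k$ *labels* from $\{-1,1\}^d$ as follows.

* For $k=2$, the labels are $x$ and $-x$, with $x$ uniform.
* For $k=3$, each coordinate of the three labels is an independent, uniform nonconstant pattern.
* For $k\in\{4,6,7\}$, take $x$ uniform, and obtain $y$ by flipping each coordinate independently with probability $q_k$. The labels are $\lfloor k/2\rfloor$ copies of $x$ and $\lceil k/2\rceil$ copies of $y$. The correlation of $x$ and $y$ is $-\frac12$, $-\frac19$ and $0$, respectively.

For $f:\{-1,1\}^d\to[-1,1]$, let $M_k(f)$ now be the expectation of (2) when the means are the values of $f$ at these labels. Formula (6) also holds on the cube, with the Fourier expansion in place of the Hermite expansion [16].

**Lemma 6** *Let $r$ be supported on $\{2,3,4,6,7\}$, and suppose $\sum_kr_kM_k(f)\ge\gamma$ for all $d$ and $f$. Then for every $\epsilon>0$ there is a Max Set Splitting instance of profile $r$ with $w^{CUT}=1$ and $w^*\le1-\gamma+\epsilon$.*

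**Proof.** The ground set is $\{-1,1\}^d\times\{1,\dots,N\}$. A random set of size $k$ is formed by pairing the $k$ labels with distinct uniform indices. For $k\ge4$ we make two small changes: the flip probability is $q_k+\eta$, and we condition on $x$ and $y$ differing in at least $q_kd$ coordinates. The weight of a set is $r_k$ times its probability.

Let $X$ be the average of the matrices of the $d$ partitions given by the coordinates of the label. On average, these partitions separate at least $k-1$ pairs of each set of size $k$. So $z\equiv1$ is feasible, and $w^{CUT}=1$.

Given a partition, let $f(x)$ be the average sign of the elements with label $x$. With independent indices and without the two changes, the unsplit weight would be $\sum_kr_kM_k(f)$. Making the indices distinct changes it by $O(1/N)$. For fixed $\eta$, the conditioning changes it by an amount that tends to zero as $d\to\infty$.

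Finally, for $k\ge4$, $M_k(f)$ is a sum of two terms $\mathrm E[F(x)F'(y)]$ with $|F|,|F'|\le1$. Each term is a polynomial in the correlation of $x$ and $y$, and its coefficients have absolute sum at most 1 by the Cauchy–Schwarz inequality. On $[-\frac34,\frac34]$, its derivative is thus bounded by an absolute constant. Raising the flip probability therefore costs $O(\eta)$, uniformly in $d$ and $f$. Choose $\eta$ small, and then $d$ and $N$ large. ∎

**Lemma 7** *Let $m=\mathrm Ef$ and $\sigma=\mathrm Ef^2$, and let $V$ be the variance of $f^2$. Then*

$$M_2\ge\phi_2(\sigma)+m^2,\qquad M_3\ge\phi_3(\sigma),\qquad M_4\ge\phi_4(\sigma),$$

$$M_6\ge\phi_6(\sigma)-\frac{(7+2\sigma)V}{288},\qquad M_7\ge\phi_7(\sigma)+\frac{(1+3\sigma)V}{64}-\frac{m^2}{16}.$$

**Proof.** Write $f=o+e$ with $o$ odd and $e$ even. For every function $F$ and $0\le\rho\le1$, formula (6) gives

$$\Lambda_{-\rho}(F)\ge(\mathrm EF)^2-\rho\,\mathrm E(F_{\rm odd})^2. \tag{12}$$

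For the two smallest sizes,

$$M_2=\tfrac12\big(1+\Lambda_{-1}(f)\big)=\phi_2(\sigma)+\mathrm Ee^2,\qquad M_3=\tfrac14\big(1+3\Lambda_{-1/3}(f)\big).$$

The first two claims follow from $\mathrm Ee^2\ge m^2$ and (12).

The odd part of $f^2$ is $2oe$. Hence

$$8M_4=\Lambda_{-1/2}(1+f^2)+4\Lambda_{-1/2}(f)\ge(1+\sigma)^2-2\mathrm E(o^2e^2)-2\mathrm Eo^2\ge(1+\sigma)^2-2\sigma,$$

which is the third claim.

Next, $32M_6=\Lambda_{-1/9}(1+3f^2)+\Lambda_{-1/9}(3f+f^3)$. The odd part of $1+3f^2$ is $6oe$. In absolute value it is at most the even part of $3f+f^3$, which is $e(3+3o^2+e^2)$. So (12) gives

$$32M_6\ge(1+3\sigma)^2-\tfrac19\mathrm E(3f+f^3)^2=(1+3\sigma)^2-\tfrac19\big(9\sigma+6\mathrm Ef^4+\mathrm Ef^6\big).$$

The fourth claim follows from $\mathrm Ef^4=\sigma^2+V$ and

$$\mathrm Ef^6=\sigma^3+\mathrm E\big[(f^2-\sigma)^2(f^2+2\sigma)\big]\le\sigma^3+(1+2\sigma)V.$$

For $k=7$ the labels $x$ and $y$ are independent. With $m_3=\mathrm Ef^3$, we have

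$$64M_7=(1+3\sigma)(1+6\sigma+\sigma^2+V)+4(3m+m_3)(m+m_3).$$

Since $(3m+m_3)(m+m_3)=(2m+m_3)^2-m^2\ge-m^2$, the last claim follows. ∎

Table 1 lists the numerical values that we need. The last column is derived in the Appendix.

Table 1. Upper bounds on $\phi_k(\sigma)$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| $\sigma=0.58125$ | 0.2094 | 0.1047 | 0.1673 | 0.1845 | 0.2094 | 0.2069 | 0.2050 |
| $\sigma=\sqrt2-1$ | – | $\frac{2-\sqrt2}4$ | $\frac{2-\sqrt2}4$ | 0.1393 | 0.1405 | 0.1282 | 0.1189 |

**Theorem 4** *For both Max Set Splitting and Max NAE SAT, the integrality ratio of (CUT) is*

*(i) between $0.7906$ and $0.7913$ over all instances;*

*(ii) exactly $(2+\sqrt2)/4$ over instances with all sizes at least 3;*

*(iii) exactly $(\sqrt7-1)/2$ over instances with all sizes at most 4.*

*Each upper bound holds already for instances with $w^{CUT}=1$. It also holds for (MSS-SDP) with any added constraints on $X$ that are valid for the cut polytope.*

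**Proof.** The lower bounds in (i) and (ii) follow from Lemma 5 and Table 1. For (iii), take $\sigma=\sqrt7-2$, where $\phi_2=\phi_4=(3-\sqrt7)/2>\phi_3$.

For the upper bounds we use Lemmas 6 and 7. In (ii), take $r_4=1/\sqrt2$ and $r_3=1-r_4$. The quadratic $r_3\phi_3+r_4\phi_4$ is smallest at $\sigma=r_3/r_4=\sqrt2-1$, where it equals $(2-\sqrt2)/4$.

In (iii), take $r_4=2/\sqrt7$ and $r_2=1-r_4$. The quadratic $r_2\phi_2+r_4\phi_4$ is smallest at $\sigma=2r_2/r_4=\sqrt7-2$, where it equals $(3-\sqrt7)/2$.

In (i), take $r_2=\frac12$ and $r_6=r_7=\frac14$. The total coefficient of $m^2$ in Lemma 7 is positive, so

$$2304\sum_kr_kM_k\ \ge\ 603-405\sigma+321\sigma^2+25\sigma^3+(23\sigma-5)V .$$

If $\sigma<5/23$, the right side exceeds 500, since $V\le\frac14$. Otherwise the last term is nonnegative. The tangent bound $25\sigma^3\ge27\sigma-10.8$ then shows that the right side is at least

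$$592.2-378\sigma+321\sigma^2\ \ge\ 592.2-\frac{189^2}{321}\ >\ 480.9 .$$

As $480.9/2304>0.2087$, the ratio is below 0.7913.

The last assertion of the theorem holds because each of those relaxations has value at least $w^{CUT}$. ∎

## 6 Satisfiable and almost satisfiable instances

For satisfiable instances, [19] first removes the clauses of size 2 by substitution. The ratio 0.8097 is then derived from the fact that $z\equiv1$ is feasible. By Theorem 4(ii), no argument that uses only these two properties can give more than $(2+\sqrt2)/4$, whichever rounding and whichever inequalities of the cut polytope it employs.

For almost satisfiable instances without sets of size 2, Theorem 2 gives a complete classification by profile.

**Corollary 2** *Let $r_2=0$. If*

$$r_3>\sum_{k\ge5}r_k\frac{(k-1)(k-4)}{2^{k-2}},$$

*then there is a $\delta>0$ such that Algorithm MSS attains $R+\delta^2/16$ whenever $w^*\ge1-\delta$. Otherwise the profile is $(1,R)$-hard under the UGC.*

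**Proof.** The displayed condition says that $T<1$. If it holds, apply Theorem 2(i) with $\delta=(1-T)/2$. If it fails, apply Theorem 2(ii). ∎

With sizes 3 and 6, for instance, the change occurs at $r_3=5/13$. We also obtain the bound of [4] without using negations.

**Corollary 3** *Under the UGC, it is NP-hard to approximate Max Set Splitting within $0.8739$, even on almost satisfiable instances with sizes 3 and 5.*

**Proof.** Take $r_3=0.345$ and $r_5=0.655$. Then $R=0.8728125$ and $B=0.081875$. With $\delta=A/3-B=0.004375$, we have $T+\delta=1$ and $R+9\delta^2/(2B)<0.87387$. Apply Theorem 2(iii). ∎

Finally, the restriction in Theorem 2(ii) cannot simply be dropped. We do not determine the threshold for the profiles that it excludes.

**Proposition 1** *Let $r_2=\frac15$ and $r_5=\frac45$, so that $T=1$ and $R=0.85$. There is an $\eta>0$ such that expected value $R+\eta^2/16$ can be attained in polynomial time whenever $w^*\ge1-\eta$.*

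**Proof.** Let $X$ be optimal for (B-SDP). Its entrywise cube $X^{(3)}$ is also positive semidefinite with unit diagonal. By Lemma 1, it suffices to show that, for small $\eta$, one of the following holds: $Q(X)\le-\eta$, or $Q(X^{(3)})\le-\eta$, or 1-rounding of $X$ has expected value at least 0.9.

Suppose that all three fail along a sequence of instances with $\eta\to0$. Choose a set of size 5 according to weight, and consider its local distribution. This is a random point of a compact simplex, so it converges in law along a subsequence. Let $Y$ be the moment matrix of the limit.

The limit is almost surely supported on nonconstant patterns. The contribution of the pairs to both $Q(X)$ and $Q(X^{(3)})$ tends to $-\frac1{10}$. Hence $\mathrm E\lambda(Y)\ge2$ and $\mathrm E\lambda(Y^{(3)})\ge2$.

By (5), the first inequality forces the limit to be supported on singletons almost surely. Thus $Y_{il}=1-2p_i-2p_l$ for a probability vector $(p_i)$. Expanding the cubes gives

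$$\lambda(Y^{(3)})=-2+12\sum_ip_i^2-8\sum_ip_i^3=2-24\sum_{i<i'<i''}p_ip_{i'}p_{i''}.$$

So almost surely at most two of the $p_i$ are nonzero, and some $Y_{il}$ equals $-1$.

Now 1-rounding splits a set with probability at least $\max_{i,l}\arccos(X_{il})/\pi$, taken over the pairs in the set. This bound is continuous in $X$. The expected value of 1-rounding therefore tends to 1, which is a contradiction. ∎

## 7 Appendix: Upper bounds for $\phi_k$

The entries of Table 1 with $k\le7$ come from substituting into the polynomials of Section 5. Now let $k\ge8$ and $p=(1-\sqrt\sigma)/2$. We have

$$\omega_0=(1-p)^k+p^k,\qquad p^k\le\omega_1\le\frac{(1-\sigma)^4}{128},\qquad1-q_k\le\Big(1-\frac2k\Big)^2 .$$

It follows that

$$\phi_k(\sigma)\le\Big(1-\frac2k\Big)^2(1-p)^k+\frac{(1-\sigma)^4}{64}.$$

Passing from $k$ to $k+1$ multiplies the first term by

$$\Big(1+\frac2{(k+1)(k-2)}\Big)^2(1-p)\le\Big(\frac{28}{27}\Big)^2(1-p).$$

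For the two values of $\sigma$ in Table 1 we have $1-p<0.8812$ and $1-p<0.8218$, respectively. The factor is less than 1 in both cases, so the bound is largest at $k=8$. There it is at most

$$\tfrac9{16}(0.8812)^8+0.000481<0.2050\qquad\text{and}\qquad\tfrac9{16}(0.8218)^8+0.00185<0.1189,$$

respectively. These are the entries in the last column.
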